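\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\Ek}{\mathbb{E}_{n,k}}

\title{A Short Proof of Asymptotic Normality for Difference-in-Differences with Many Control Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of Chang (2018): cross-fitted difference-in-differences (DID) estimators with machine learning (ML) first stages are $\sqrt N$-consistent and asymptotically normal. On each fold, the estimator is the average of a weight times a residual. I place every estimated quantity, including the sample shares to which the score is not orthogonal, inside one of these two factors. Multiplying out leaves two error terms, one controlled by the Cauchy--Schwarz inequality and the other by Chebyshev's inequality. The same calculation covers repeated outcomes and repeated cross sections, under conditions weaker than the original ones.
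\end{abstract}

\section{Introduction}

A DID design recovers the average treatment effect on the treated (ATT) by using an untreated group to measure the trend that the treated group would otherwise have followed. Abadie (2005) showed how to do this by propensity score weighting when the two trends agree only conditionally on control variables. To allow for many control variables, Chang (2018) added a regression adjustment to Abadie's scores and applied the cross-fitting of Chernozhukov et al.\ (2018). His Theorem 1 states that the resulting estimators are asymptotically normal whenever the first stages converge faster than $N^{-1/4}$.

The complication in this theorem is that the scores also contain estimated shares: the share $p$ of treated units and, in repeated cross sections, the share $\lambda$ of post-treatment observations. The estimates differ across folds, and $\lambda$ enters both the numerator and the denominator. The scores are not orthogonal to the shares, so general results such as those of Syrgkanis (2017) and Chernozhukov, Newey, and Singh (2023) do not apply directly. Chang's proof takes the two designs in turn, expands each score to second order in the shares and along a path of nuisance functions, and verifies eleven auxiliary bounds. Zhang (2024) takes a similar route for continuous treatments.

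The shortest alternative I know starts from the argument reviewed by Kennedy (2022). One computes the bias of the fitted numerator, proves that the fitted numerator converges in mean square, and applies a sample-splitting inequality. Nie, Ling, and Ran (2026) give the bias formula for a panel DID estimator with a pooled denominator. To reach Chang's theorem this way, one must then prove a law of large numbers for the fitted coefficient of $\hat\lambda$ and linearize a ratio of random quantities.

I keep the sample-splitting inequality and replace the other four steps by one product expansion. If $w$ and $V$ are the true weight and residual, and $u$ and $-e$ are their \emph{total} estimation errors, then
\[
(w+u)(V-e)=wV+(uV-we)-ue .
\]
The average of $ue$ is negligible by the Cauchy--Schwarz inequality. In the middle term the nuisance functions contribute mean zero, and the shares contribute the correction that appears in Chang's variance. Neither the mean nor the variance of the fitted score is computed. The only function that needs a Taylor expansion is $1/p$ or $1/\{p\lambda(1-\lambda)\}$.

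The tools are not new. The three-term split is familiar from augmented inverse probability weighting, where no shares are estimated; see Farrell (2015) and especially Wager (2024, Chapter 3), whose argument is the closest to mine. The sample-splitting inequality is used by Chernozhukov et al.\ (2018) and by Kennedy, Balakrishnan, and G'Sell (2020). The identity (3.2) for averaging over folds appears, for example, in Kim (2026). My contribution is to absorb the shares into the two factors, so that the split proves the whole theorem with no second stage. The saving is modest for repeated outcomes alone and greatest for repeated cross sections. Other doubly robust DID estimators are studied by Zimmert (2018), Sant'Anna and Zhao (2020), and Raaschou-Pedersen (2026).

\textbf{Plan of the paper.} Section 2 sets up the model. Section 3 defines the estimators and states the results, and Section 4 concludes. The proofs are in the appendix and use no result from the papers above.

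\section{The Semiparametric DID Model}

There are two periods, $t=0,1$. A unit has control variables $X$, a treatment indicator $D\in\{0,1\}$, and integrable potential outcomes $Y^0(t)$ and $Y^1(t)$. Treatment occurs between the periods, so the realized outcomes are $Y(0)=Y^0(0)$ and $Y(1)=DY^1(1)+(1-D)Y^0(1)$. The ATT is
\[
\theta_0=E[Y^1(1)-Y^0(1)\mid D=1].
\]
Write $p_0=P(D=1)$ and $g_0(X)=P(D=1\mid X)$. The data $W_1,\dots,W_N$ are i.i.d.\ with law $P$. This law, and with it the dimension of $X$, may depend on $N$. The constants $\kappa\in(0,1/2]$ and $C<\infty$ do not.

\subsubsection*{\emph{Case 1: Repeated outcomes}}

An observation is $W=(Y(0),Y(1),D,X)$. I assume conditional parallel trends and overlap.
\begin{description}
\item[Assumption 2.1.] $E[Y^0(1)-Y^0(0)\mid X,D=1]=E[Y^0(1)-Y^0(0)\mid X,D=0]$.
\item[Assumption 2.2.] $p_0\ge\kappa$, and $g_0(X)\le1-\kappa$ almost surely.
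\end{description}

\subsubsection*{\emph{Case 2: Repeated cross sections}}

An observation is $W=(Y,T,D,X)$, where $T\in\{0,1\}$ is the period in which the unit is sampled and $Y=Y(T)$. In this case I add the following condition.
\begin{description}
\item[Assumption 2.3.] For $t=0,1$, the law of $(Y,D,X)$ given $T=t$ is the law of $(Y(t),D,X)$. Moreover, $\lambda_0=P(T=1)$ lies in $[\kappa,1-\kappa]$.
\end{description}

\section{The Cross-Fitted DID Estimators}

\subsection{The Algorithm}

The following notation lets me treat the two cases together.
\[
\begin{array}{l|ccccc}
 & S & \rho & h(\rho) & Z & B\\ \hline
\text{Case 1} & D & p & 1/p & Y(1)-Y(0) & 0\\
\text{Case 2} & (D,T)' & (p,\lambda)' & 1/\{p\lambda(1-\lambda)\} & (T-\lambda_0)Y & (0,Y)'
\end{array}
\]
The true shares are $\rho_0=E[S]$. The true nuisance functions are $\eta_0=(g_0,\ell_0)$, where $\ell_0(X)=E[Z\mid X,D=0]$. For $\eta=(g,\ell)$, define
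\[
\psi(W,\theta,\rho,\eta)=\underbrace{h(\rho)A(g)}_{\text{weight}}\;
\underbrace{\{Z-B'(\rho-\rho_0)-\ell(X)\}}_{\text{residual}}-\theta,
\qquad A(g)=\frac{D-g(X)}{1-g(X)}. \tag{3.1}
\]
In Case 2, $Z-B'(\rho-\rho_0)=(T-\lambda)Y$, so the score does not involve the unknown $\rho_0$. It is Chang's $\psi_1$ in Case 1 and his $\psi_2$ in Case 2.

\medskip\noindent\textbf{Algorithm 1} (Chang, 2018)
\begin{enumerate}
\item \emph{Fix $K\ge2$. Independently of the data, split $\{1,\dots,N\}$ into folds $I_1,\dots,I_K$ of size $n=N/K$. Write $\Ek$ for the average over $I_k$.}
\item \emph{From the auxiliary sample $(W_i)_{i\notin I_k}$, compute $\hat\rho_k=(N-n)^{-1}\sum_{i\notin I_k}S_i$ and an estimator $\hat\eta_k=(\hat g_k,\hat\ell_k)$ of $\eta_0$.}
\item \emph{Set $\tilde\theta_k=\Ek[\psi(W,0,\hat\rho_k,\hat\eta_k)]$ and $\tilde\theta=K^{-1}\sum_{k=1}^K\tilde\theta_k$.}
\end{enumerate}
If a denominator vanishes, $\tilde\theta$ may be defined arbitrarily. The partition, and any independent randomization used in fitting $\hat\eta_k$, are counted as part of the auxiliary sample. Each observation belongs to $K-1$ auxiliary samples, and therefore
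\[
\frac1K\sum_{k=1}^K\hat\rho_k=\frac1N\sum_{i=1}^NS_i. \tag{3.2}
\]

In Chang (2018), the sum defining $\hat\rho_k$ is divided by $n$ although it has $N-n$ terms. For $K>2$ this misprint would make the shares inconsistent. I have corrected the divisor; one could instead sum over $I_k$. The proofs cover both readings, because they use only (3.2) and $\hat\rho_k-\rho_0=O_P(N^{-1/2})$.

\subsection{Theoretical Properties}

Throughout, let $h_0=h(\rho_0)$, $A=A(g_0)$, and $V=Z-\ell_0(X)$. Thus the true weight is $h_0A$ and the true residual is $V$.

\subsubsection{Orthogonality and Identification}

The first lemma collects standard facts about the model. Part (iii) is a form of Abadie's (2005) identification result.

\medskip\noindent\textbf{Lemma 1.} \emph{Suppose the assumptions of Section 2 hold. Let $g(X)\le1-\kappa$ almost surely, and put $\alpha=A(g)-A$. Then}
\begin{enumerate}
\item[(i)] $|A(g)|\le1/\kappa$ \emph{and} $|\alpha|\le|g(X)-g_0(X)|/\kappa^2$;
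\item[(ii)] $E[A\mid X]=0$ \emph{and} $E[\alpha V\mid X]=0$;
\item[(iii)] $h_0E[AV]=\theta_0$.
\end{enumerate}

\subsubsection{Asymptotic Distribution}

For a possibly random function $f$ of $W$, write $Pf=\int f\,dP$, $\|f\|=(P|f|^2)^{1/2}$, and $\|f\|_k=(\Ek|f|^2)^{1/2}$.

\begin{description}
\item[Assumption 3.1] (Regularity Conditions). (a) $E[V^2\mid X]\le C$. (b) $E|B|^2\le C$. (c) There are constants $a_N\to0$ and $b_N\to0$ with $a_Nb_N=o(N^{-1/2})$ such that, for each $k$, with probability $1-o(1)$,
\[
\hat g_k\le1-\kappa\ \ P\text{-a.e.},\qquad\|\hat g_k-g_0\|\le a_N,\qquad\|\hat\ell_k-\ell_0\|\le b_N .
\]
\end{description}
Define
\begin{gather*}
G=E[\partial_\rho\psi(W,\theta_0,\rho_0,\eta_0)]=E[AV]\,\nabla h(\rho_0)-h_0E[AB], \tag{3.3}\\
\varphi(W)=h_0AV-\theta_0+G'(S-\rho_0),\qquad\Sigma=E[\varphi(W)^2].
\end{gather*}
The variance $\Sigma$ is Chang's $\Sigma_{10}$ in Case 1 and his $\Sigma_{20}$ in Case 2. (In the printed definition of $\Sigma_{20}$, $\psi_1$ should read $\psi_2$.)

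\medskip\noindent\textbf{Theorem 1.} \emph{Suppose Assumptions 2.1, 2.2, and 3.1 hold, together with Assumption 2.3 in Case 2. Then}
\[
\sqrt N(\tilde\theta-\theta_0)=\frac1{\sqrt N}\sum_{i=1}^N\varphi(W_i)+o_P(1). \tag{3.4}
\]
\begin{enumerate}
\item[(i)] \emph{If $P$ does not depend on $N$, then $\sqrt N(\tilde\theta-\theta_0)\to_d\mathcal N(0,\Sigma)$.}
\item[(ii)] \emph{If $P$ depends on $N$, $E[(D-g_0(X))^4V^4]\le C^4$, and $\liminf_N\Sigma>0$, then $\sqrt{N/\Sigma}\,(\tilde\theta-\theta_0)\to_d\mathcal N(0,1)$.}
\end{enumerate}

\noindent\textbf{Theorem 2 (Variance Estimator).} \emph{Under the conditions of Theorem 1(i) or 1(ii), if $\hat G_k=G+o_P(1)$ for each $k$, then}
\[
\frac1K\sum_{k=1}^K\Ek\Big[\big\{\psi(W,\tilde\theta,\hat\rho_k,\hat\eta_k)+\hat G_k'(S-\hat\rho_k)\big\}^2\Big]=\Sigma+o_P(1).
\]

Theorem 1 contains Chang's Theorem 1. In his Assumptions 3.1 and 3.2, condition (a) gives Assumption 2.2 above, and condition (d) is Assumption 3.1(a). His condition 3.2(e) gives Assumption 3.1(b). His first-stage conditions give Assumption 3.1(c) with $a_N=b_N=\varepsilon_N=o(N^{-1/4})$. His constant $\lambda_0\in(0,1)$ lies in $[\kappa,1-\kappa]$ once $\kappa$ is small enough. His fourth-moment condition (b) is needed only in part (ii). As is usual for doubly robust estimators, one first stage may converge slowly if the other compensates.

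Theorem 2 is a by-product and is not used to prove Theorem 1. It contains Chang's Theorem 2, since the first coordinate of $G$ is $-\theta_0/p_0$, which he estimates by $-\tilde\theta/\hat p_k$.

\section{Conclusion}

The estimated shares in Chang's DID estimators change the asymptotic variance, but they do not call for a separate analysis of the fitted score and its derivatives. Once they are counted as errors in the weight and the residual, a single product expansion gives the limiting distribution in both sampling designs.

\begin{center}
{\LARGE APPENDIX}\\[1em]
{\Large\textbf{PROOFS}}
\end{center}

\noindent\textbf{Proof of Lemma 1}

\medskip
The definitions of $g_0$ and $\ell_0$ give $E[1-D\mid X]=1-g_0(X)$ and $E[(1-D)V\mid X]=0$. Parts (i) and (ii) now follow from
\[
A(g)=1-\frac{1-D}{1-g(X)},\qquad
\alpha=(1-D)\,\frac{g_0(X)-g(X)}{(1-g(X))(1-g_0(X))}.
\]
For (iii), take $g\equiv0$ in (ii). Since $A(0)=D$, this gives $E[AV]=E[DV]$. Next,
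\[
E[Z\mid X,D]=s\,E[Y(1)-Y(0)\mid X,D],
\]
where $s=1$ in Case 1 and, by Assumption 2.3, $s=\lambda_0(1-\lambda_0)$ in Case 2. Subtracting the value at $D=0$ from the value at $D=1$ and using Assumption 2.1, I obtain
\[
E[V\mid X,D=1]=s\,E[Y^1(1)-Y^0(1)\mid X,D=1].
\]
Hence $E[DV]=sp_0\theta_0=\theta_0/h_0$. \hfill$\square$

\bigskip\noindent\textbf{Proof of Theorem 1}

\medskip
Replace $\hat\eta_k$ by $\eta_0$ whenever the bounds in Assumption 3.1(c) fail. The replacement depends only on the auxiliary sample and changes $\tilde\theta$ with probability $o(1)$, so I may assume that the bounds always hold. I may also assume $a_N,b_N\ge N^{-1/2}$, since adding $N^{-1/2}$ to both preserves the assumption.

Fix $k$, and write $\Delta=\hat\rho_k-\rho_0$ and $\hat h=h(\hat\rho_k)$. Since $S$ is bounded, $\Delta=O_P(N^{-1/2})$. Within distance $\kappa/2$ of $\rho_0$, the function $h$ and its first two derivatives are bounded in terms of $\kappa$. Therefore
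\[
\hat h-h_0=\nabla h(\rho_0)'\Delta+O_P(N^{-1})=O_P(N^{-1/2}). \tag{A.1}
\]
Let $\alpha=A(\hat g_k)-A$ and $\beta=\hat\ell_k(X)-\ell_0(X)$. The fitted weight in (3.1) is $h_0A+u$ and the fitted residual is $V-e$, where
\[
u=\hat h\alpha+(\hat h-h_0)A,\qquad e=\beta+B'\Delta .
\]
Step 1 deduces the theorem from the two estimates
\begin{align*}
\Ek[ue]&=o_P(N^{-1/2}), \tag{A.2}\\
\Ek[uV-h_0Ae]&=G'\Delta+o_P(N^{-1/2}), \tag{A.3}
\end{align*}
which are proved in Steps 2 and 3.

\medskip\emph{Step 1.} Multiplying out and applying (A.2) and (A.3) gives
\[
\tilde\theta_k=\Ek[(h_0A+u)(V-e)]=\Ek[h_0AV]+G'(\hat\rho_k-\rho_0)+o_P(N^{-1/2}).
\]
Averaging over the $K$ folds and using (3.2) yields (3.4). By Lemma 1, $\varphi$ has mean zero, and $\theta_0$, $G$, and $\Sigma$ are bounded in terms of $\kappa$ and $C$. Part (i) follows from the central limit theorem. In part (ii), $|AV|\le|(D-g_0(X))V|/\kappa$ shows that $E[\varphi^4]$ is bounded. Thus $E[\varphi^4]/(N\Sigma^2)\to0$, which is Lyapunov's condition.

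\medskip\emph{Step 2.} By Lemma 1(i) and Assumption 3.1, $\|\alpha\|\le a_N/\kappa^2$, $\|\beta\|\le b_N$, and $\|B\|\le\sqrt C$. Lemma A.1 below and (A.1) then give
\[
\|u\|_k\le|\hat h|\,\|\alpha\|_k+|\hat h-h_0|/\kappa=O_P(a_N),\qquad
\|e\|_k\le\|\beta\|_k+|\Delta|\,\|B\|_k=O_P(b_N).
\]
By the Cauchy--Schwarz inequality, $|\Ek[ue]|\le\|u\|_k\|e\|_k=O_P(a_Nb_N)$. This proves (A.2).

\medskip\emph{Step 3.} The left side of (A.3) is
\[
\hat h\,\Ek[\alpha V]-h_0\Ek[A\beta]+(\hat h-h_0)\Ek[AV]-h_0\Delta'\Ek[AB].
\]
By Lemma 1(i) and Assumption 3.1,
\[
\|\alpha V\|\le\sqrt C\,a_N/\kappa^2,\qquad\|A\beta\|\le b_N/\kappa,\qquad\|AV\|,\ \|AB\|\le\sqrt C/\kappa .
\]
So the first two terms have $O_P(1)$ coefficients and functions of norm $o(1)$, while the last two have $o_P(1)$ coefficients and functions of norm $O(1)$. By Lemma A.1, replacing $\Ek$ by $P$ in all four terms costs $o_P(N^{-1/2})$. Lemma 1(ii) gives $P[\alpha V]=P[A\beta]=0$. What remains is
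\[
(\hat h-h_0)E[AV]-h_0\Delta'E[AB]=G'\Delta+O_P(N^{-1}),
\]
by (A.1) and (3.3). This proves (A.3). \hfill$\square$

\bigskip\noindent\textbf{Proof of Theorem 2}

\medskip
Keep the conventions of the preceding proof, and let $\hat\varphi_k$ be the expression in braces in Theorem 2. Then
\[
\hat\varphi_k-\varphi=uV-\hat hA(\hat g_k)e-(\tilde\theta-\theta_0)+(\hat G_k-G)'(S-\hat\rho_k)-G'\Delta .
\]
Every term is $o_P(1)$ in the norm $\|\cdot\|_k$. For the first, use (A.1), Lemma A.1, and the bounds on $\|\alpha V\|$ and $\|AV\|$ in Step 3. For the second, use $|A(\hat g_k)|\le1/\kappa$ and Step 2. For the others, use the consistency of $\tilde\theta$, $\hat G_k$, and $\hat\rho_k$. Hence $\|\hat\varphi_k\|_k=\|\varphi\|_k+o_P(1)$. Finally, $\Sigma$ is bounded and $\|\varphi\|_k^2=\Sigma+o_P(1)$, by the law of large numbers in case (i) and by Chebyshev's inequality in case (ii). \hfill$\square$

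\bigskip\noindent\textbf{Lemma A.1} (Sample Splitting). \emph{Let $f$ be a scalar or vector function of $W$ that is determined by the auxiliary sample of fold $k$. If $\|f\|\le c_N$ for a constant $c_N$, then}
\[
\|f\|_k=O_P(c_N),\qquad\Ek f-Pf=O_P(c_NN^{-1/2}).
\]

\noindent\emph{Proof.} Given the auxiliary sample, $f$ is fixed and the $n=N/K$ observations in $I_k$ are i.i.d.\ with law $P$. By iterated expectations, $E\|f\|_k^2\le c_N^2$ and $E|\Ek f-Pf|^2\le c_N^2/n$. Markov's inequality gives both claims. \hfill$\square$

\end{document}
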